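# A Short Proof of the Convergence and Biases of Monte Carlo Estimates under a Parametric Exercise Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of García (2003). When an exercise rule is optimized over simulated paths, the resulting price is biased high and converges almost surely and in $\mathcal L^1$ to the value of the best rule in the family, and the estimated parameter converges almost surely. The setting is García's: finitely many dates, a compact parameter set, exercise boundaries of probability zero, a unique optimum, and an integrable upper bound on payoffs. The function defining the rule is taken to be continuous in the parameter. The original proof uses a condition of this kind tacitly, and an example shows that one is needed. All the conclusions follow from a single inequality and the scalar law of large numbers.

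*JEL classification:* C15, C63, G13.

*Keywords:* American options, Monte Carlo simulation, strong consistency.

## 1 Introduction

A common way to price an American option by simulation is to choose a parametric family of exercise rules and select the one that earns most on a set of simulated paths. García (2003) justified this procedure under first-moment conditions. His Theorem 1 treats the optimized sample average, and his Theorem 2 treats the estimate obtained by applying the selected rule to new paths. The difficulty lies in the first result: the rule depends on the paths used to value it, and the sample average is discontinuous in the parameter.

García replaces the payoff by its upper semicontinuous regularization and approximates this from above by continuous functions. He then applies a law of large numbers in a Banach space, followed by Dini's theorem. Other routes come from statistics, through the covering argument of Wald (1949), and from stochastic programming, through epi-convergence (Artstein and Wets (1995), Hess (1996), Korf and Wets (2001)). Belomestny (2011) obtains rates of convergence under additional moment, entropy and margin conditions.

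The proof in this paper compares the algorithm with a holder who may pick a rule from a set $U$ *after* seeing each path. If $U$ contains the estimated parameter, this holder earns at least as much as the algorithm. His earnings are independent across paths, so the ordinary law of large numbers applies to them. If $U$ is small, his hindsight is worth little. Taking $U$ around a limit point of the estimated parameters identifies the limiting price and the limiting rule in the same line. No finite cover, uniform law or regularization is needed.

The ingredients are classical. The pathwise maximum over a neighborhood is Wald's device. The reduction to countably many balls is the "scalarization" of Korf and Wets (2001), also used by Royset and Wets (2020). Following a convergent subsequence of optimizers is standard in variational analysis (Rockafellar and Wets (1998), chapter 7). The arguments for the biases and for the $\mathcal L^1$ part of Theorem 1 are essentially García's. My contribution is to combine these so that the usual intermediate theorems disappear.

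Section 2 states the results. Section 3 discusses the continuity condition and compares the proof with earlier ones. The proofs are in the Appendix.

## 2 Parametric exercise rules and hindsight

### 2.1 An illustrative example

Consider a put with strike 10 and no discounting. Rule $\theta\in[5,9]$ exercises at date 1 if $S_1\le\theta$, and otherwise waits until date 2. Two paths are simulated.

| Path | $S_1$ | $S_2$ | Payoff, $\theta<7$ | Payoff, $7\le\theta<8$ | Payoff, $\theta\ge 8$ |
|---|---|---|---|---|---|
| 1 | 8 | 11 | 0 | 0 | 2 |
| 2 | 7 | 4 | 6 | 3 | 3 |
| Average | | | 3 | 1.5 | 2.5 |

The algorithm must use one rule for both paths. It may select $\theta=5.5$, and it reports a price of 3. A holder who picks $\theta\in[5,9]$ separately for each path earns $(2+6)/2=4$. If he is confined to $[5,6]$ he earns only 3, since on each path all his rules agree. Hindsight gives an upper bound, and the bound tightens as the set of rules shrinks.

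### 2.2 The pricing problem

Let $X=(X_0,\dots,X_T)$ be the path of an $\mathbb R^n$-valued process under the pricing measure. Let $r$ be the interest rate and $h(x,t)$ a real Borel payoff function. The option price $V_0$ is the supremum of $\mathbb E[e^{-r\tau}h(X_\tau,\tau)]$ over stopping times.

Rule $\theta\in\Theta$ exercises when the payoff first reaches a given level $G(X_t,t;\theta)$. Write

$$D_t(\theta)=G(X_t,t;\theta)-h(X_t,t),\qquad \tau(\theta)=\inf\{t: D_t(\theta)\le 0\},$$

$$f(\theta,X)=e^{-r\tau(\theta)}h(X_{\tau(\theta)},\tau(\theta)),\qquad V(\theta)=\mathbb E[f(\theta,X)].$$

The payoff is zero if $\tau(\theta)=\infty$. Compulsory exercise at maturity is the special case $D_T\equiv-1$.

**Assumption 1** *The set $\Theta\subset\mathbb R^K$ is compact. The real function $G$ is Borel in $x$ and continuous in $\theta$. For each $\theta$ and $t$, the event $D_t(\theta)=0$ has probability zero.*

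**Assumption 2** *The function $V$ is bounded and continuous, and it has a unique maximizer $\theta_0$.*

**Assumption 3** *There is an integrable $Y$ such that, almost surely, $h(X_{\tau(\theta)},\tau(\theta))\le Y$ for all $\theta$ with $\tau(\theta)\le T$.*

These are García's assumptions, with the regularity of $G$ made explicit (see section 3.1). In his setting the family contains an optimal stopping time, so that $V(\theta_0)=V_0$. It then costs nothing that the null set in Assumption 3 is the same for all $\theta$. Indeed, since $V_0<\infty$, the constant stopping times show that $Y=\sum_t h(X_t,t)^+$ is integrable.

### 2.3 Convergence and bias of the estimates

Let $X^1,X^2,\dots$ be independent copies of $X$, and set

$$V_B(\theta)=\frac1B\sum_{i=1}^B f(\theta,X^i),\qquad \hat V_B=V_B(\hat\theta_B)=\max_{\theta\in\Theta}V_B(\theta).$$

The maximum is attained, because on each path $f(\cdot,X^i)$ takes at most $T+2$ values. Any maximizer may serve as $\hat\theta_B$.

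**Theorem 1 (García)** *Under Assumptions 1–3, $\hat V_B\to V(\theta_0)$ almost surely and in $\mathcal L^1$, and $\hat\theta_B\to\theta_0$ almost surely. Moreover, $\mathbb E[\hat V_B]\ge V(\theta_0)$ for every $B$. Thus $\hat V_B$ is consistent, asymptotically unbiased, and biased high.*

For a nonempty compact $U\subset\Theta$, define the payoff with hindsight, its sample average and its mean:

$$F_U(X)=\max_{\theta\in U}f(\theta,X),\qquad M_B(U)=\frac1B\sum_{i=1}^B F_U(X^i),\qquad M(U)=\mathbb E[F_U(X)].$$

The definitions give at once

$$V_B(\theta_0)\;\le\;\hat V_B\;\le\;M_B(U)\qquad\text{whenever }\hat\theta_B\in U. \tag{1}$$

Small sets $U$ in (1) yield both almost sure limits. The choice $U=\Theta$ yields the bias and the convergence in mean. From Assumption 2, the proof uses only that $V$ is finite and that its maximizer is unique.

For completeness I include the companion result. Suppose that $\hat\theta_B$ is chosen measurably. Let $\tilde X^1,\tilde X^2,\dots$ be further independent copies of $X$, independent of the first sample, and put

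$$\hat v_B^b=\frac1b\sum_{j=1}^b f(\hat\theta_B,\tilde X^j).$$

**Theorem 2 (García)** *Under Assumptions 1–3, $\hat v_B^b\to V(\theta_0)$ in $\mathcal L^1$, and hence in probability, as $B,b\to\infty$. Moreover, $\mathbb E[\hat v_B^b]\le V(\theta_0)$ for all $B$ and $b$.*

## 3 Discussion

### 3.1 The continuity condition

García does not list continuity of $G$ among his assumptions. His proof asserts instead that the payoff jumps in $\theta$ only when the path lies on an exercise boundary. Since the payoff takes finitely many values on each path, what he draws from this is:

> (C) For each $\theta$, almost surely, $f(\cdot,X)$ is constant on a neighborhood of $\theta$.

Both the neighborhood and the null set may depend on $\theta$, and the neighborhood may depend on the path.

The Appendix uses continuity of $G$ only to derive (C) and to check measurability. One may instead assume (C) directly, with $G$ merely jointly Borel. Then $\{F_U>c\}$ and $\{\hat V_B>c\}$ are projections of Borel subsets of Euclidean spaces. By the measurable projection theorem, such sets are measurable for the completion of any Borel probability measure. The rest of the Appendix is unchanged, so no generality is lost relative to the original argument.

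Some condition of this kind is necessary.

**Example 1 (Rules that memorize the sample)** Let $T=2$, $r=0$ and $X_0=0$. Let $X_1$ be uniform on $(0,1)$, and let $X_2$ be independent of it and equal to 0 or 4 with equal probabilities. Exercise pays 0 at date 0, pays 1 at date 1, and pays $X_2$ at date 2. Waiting is optimal and $V_0=2$.

Take $\Theta=\{-1\}\cup[0,1]$. Rule $\theta_0=-1$ waits until date 2. Rule $\theta\in[0,1]$ exercises at date 1 if $X_1\in(0,0.1]\cup A(\theta)$, and at date 2 otherwise. Here $A(\theta)$ runs through all finite subsets of $(0,1)$ as $\theta$ runs through $[0,1]$. These rules can be defined with $D_t=\pm1$, so there are no ties. Also $V(\theta_0)=2$ and $V=1.9$ on $[0,1]$. Every assumption holds except continuity of $G$.

The rule with $A(\theta)=\{X_1^i: i\le B,\ X^i_2=0\}$ has a sample value that tends almost surely to $0.1+0.9\times2.5=2.35$. Hence neither $\hat V_B\to V(\theta_0)$ nor $\hat\theta_B\to\theta_0$ holds. □

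### 3.2 Comparison with earlier proofs

*The original proof.* Inequality (1) removes the need for García's finite subsets, semicontinuous regularization, continuous majorants, Banach-space law of large numbers and Dini's theorem. It also removes his second argument for $\hat\theta_B$.

*Uniform laws.* One can prove that $V_B\to V$ uniformly and then apply a theorem on convergence of maximizers (Shapiro, Dentcheva, and Ruszczyński (2009), chapters 5 and 7). The uniform law contains the difficulty. It also asks for an integrable bound on $|f|$, whereas Assumption 3 is one-sided.

*Epi-convergence.* The laws of large numbers of Hess (1996) and Korf and Wets (2001) concern semicontinuous sample functions. The payoff would first have to be regularized: path 2 in section 2.1 is not upper semicontinuous at $\theta=7$. One then proves two limit inequalities at every parameter and deduces convergence of maximizers. The proof below needs an upper bound at one limit point and a lower bound at $\theta_0$.

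*Wald's argument.* This is the closest earlier method and the simplest I know (see Ferguson (1996), chapters 16–17, and van der Vaart (1998), Theorem 5.14). For each $\varepsilon>0$, it assigns a suitable ball to every parameter at distance at least $\varepsilon$ from $\theta_0$. It then extracts a finite subcover and shows that the estimator eventually avoids it. Convergence of the price takes a further argument. The proof below shares Wald's first step, equation (2), and replaces these later steps by the single chain (3). This saving is smaller than the saving over the other three routes.

## 4 Conclusion

Under Assumptions 1–3, the optimized Monte Carlo price lies between two ordinary sample averages: that of the best rule, and that of a holder with hindsight over nearby rules. Nearby rules exercise on the same date on most paths, so the two bounds close in the limit. The almost sure part of the proof uses optimality of $\hat\theta_B$ only through the left side of (1). It therefore also covers an inexact search whose output satisfies $V_B(\hat\theta_B)\ge V_B(\theta_0)-\varepsilon_B$ with $\varepsilon_B\to0$.

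## Appendix

Besides dominated convergence, two textbook facts are used. First, averages of i.i.d. integrable real random variables converge to their mean almost surely and in $\mathcal L^1$. Second, a sequence lying between two $\mathcal L^1$-convergent sequences is uniformly integrable, so it converges in $\mathcal L^1$ if it converges almost surely.

**Proof of Theorem 1.**

*Hindsight over a small set.* Fix $\theta$. Almost surely the $T+1$ numbers $D_t(\theta)$ are nonzero. By continuity they keep their signs near $\theta$, so the exercise date is constant near $\theta$. This proves (C).

For compact $U\ni\theta$ we have $f(\theta,X)\le F_U(X)\le e^{|r|T}|Y|$, so $F_U(X)$ is integrable (measurability is checked below). Let $U_m\ni\theta$ be compact subsets of $\Theta$ with diameters tending to zero. By (C), almost surely $F_{U_m}(X)=f(\theta,X)$ for all large $m$. Dominated convergence gives

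$$M(U_m)\to V(\theta). \tag{2}$$

This is a statement about numbers, and it holds for every $\theta\in\Theta$.

*Almost sure convergence.* Let $\mathcal U$ be the countable family of nonempty intersections of $\Theta$ with closed balls of rational center and radius. With probability one, $V_B(\theta_0)\to V(\theta_0)$ and $M_B(U)\to M(U)$ for all $U\in\mathcal U$. Fix such an outcome.

Take any subsequence along which $\hat\theta_B$ converges, say to $\theta$. Choose neighborhoods $U_m\in\mathcal U$ of $\theta$ in $\Theta$ with diameters tending to zero. The subsequence eventually stays in each $U_m$. Along it, (1) and (2) give

$$V(\theta_0)\le\liminf\hat V_B\le\limsup\hat V_B\le\lim_{m\to\infty} M(U_m)=V(\theta)\le V(\theta_0). \tag{3}$$

Equality holds throughout, so $\theta=\theta_0$ by uniqueness. As $\Theta$ is compact and $\theta_0$ is the only limit point, $\hat\theta_B\to\theta_0$. Hence (3) applies to the whole sequence, and $\hat V_B\to V(\theta_0)$.

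*Bias and convergence in mean.* By (1), $V_B(\theta_0)\le\hat V_B\le M_B(\Theta)$. Both bounds converge in $\mathcal L^1$, so $\hat V_B\to V(\theta_0)$ in $\mathcal L^1$. Taking expectations in the first inequality gives $\mathbb E[\hat V_B]\ge V(\theta_0)$.

*Measurability.* Prescribing the exercise dates of finitely many paths imposes finitely many conditions $a_j(\theta)\le0$ and $c_k(\theta)>0$, where each $a_j$ and $c_k$ is a $D_t$ of one of the paths. Some $\theta$ in a compact set $U$ meets these conditions if and only if, for some integer $l\ge1$,

$$\min_{\theta\in U}\ \max_{j,k}\,\{a_j(\theta),\ 1/l-c_k(\theta)\}\le0 .$$

By continuity the minimum equals the infimum over a countable dense subset of $U$, so this defines an event. Thus $F_U(X)$ and $\hat V_B$ are each the largest of finitely many random variables, every one of which is admitted on an event. They are therefore measurable. □

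**Proof of Theorem 2.**

Assumptions 2 and 3 bound $\mathbb E|f(\theta,X)|=2\mathbb E[f(\theta,X)^+]-V(\theta)$ uniformly in $\theta$. The function $f$ is jointly Borel because $G$ is. Conditioning on $\hat\theta_B$ therefore gives

$$\mathbb E[\hat v_B^b]=\mathbb E[V(\hat\theta_B)]\le V(\theta_0).$$

Put $\Delta_B=f(\hat\theta_B,\tilde X^1)-f(\theta_0,\tilde X^1)$. Then

$$\mathbb E\big|\hat v_B^b-V(\theta_0)\big|\le \mathbb E|\Delta_B|+\mathbb E\Big|\frac1b\sum_{j=1}^b f(\theta_0,\tilde X^j)-V(\theta_0)\Big|.$$

The last term does not involve $B$ and tends to zero as $b\to\infty$.

By Theorem 1 and (C) at $\theta_0$, almost surely $\Delta_B=0$ for all large $B$. Since $\Delta_B^+\le F_\Theta(\tilde X^1)-f(\theta_0,\tilde X^1)$, dominated convergence gives $\mathbb E[\Delta_B^+]\to0$. Since $V$ is bounded and continuous, $\mathbb E[\Delta_B]=\mathbb E[V(\hat\theta_B)]-V(\theta_0)\to0$. Hence $\mathbb E|\Delta_B|=2\mathbb E[\Delta_B^+]-\mathbb E[\Delta_B]\to0$. □
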